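# An Optimal Quantum Algorithm for Dense Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quantum algorithm for semidefinite optimization with $n\times n$ matrices and up to $O(n^2)$ constraints. Started near the central path, with its input in QRAM, it finds an exactly feasible primal-dual pair of normalized duality gap at most $\epsilon$ in time $\widetilde O(n^{3.5}\kappa_0/\epsilon)$. The pair is returned through its coordinates, and writing out the matrices takes $O(n^4)$ further operations. The parameter $\kappa_0$ is the condition number of the constraints at the starting point, and equals $1$ after the QR factorization that earlier methods perform in preprocessing. This improves the bound $\widetilde O(n^{3.5}\kappa^2/\epsilon+n^{4.5})$ of Augustino, Nannicini, Terlaky and Zuluaga, in which $\kappa$ bounds the condition numbers of all Newton systems. We prove that our bound is optimal up to logarithmic factors whenever it is below the input size. We also show that a bound on $\kappa$ confines the central path, which yields a second algorithm with running time $\widetilde O(n^3\kappa^{O(1)}+n^4)$.

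## 1 Introduction

We study the quantum complexity of semidefinite optimization (SDO). Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $U\bullet V=\operatorname{tr}(UV)$ and dimension $N=n(n+1)/2$. Given $b\in\mathbb R^m$, $C\in\mathcal S^n$ and linearly independent $A^{(1)},\dots,A^{(m)}\in\mathcal S^n$, where $0<m<N$, the primal and dual problems are

$$\min\{C\bullet X:\ A^{(i)}\bullet X=b_i\ \ \forall i,\ X\succeq0\},\qquad \max\Big\{b^\top y:\ S=C-\sum_i y_iA^{(i)}\succeq0\Big\}.\tag{1}$$

A triple $(X,y,S)$ is *$\epsilon$-optimal* if it is exactly feasible and $X\bullet S/n\le\epsilon$. As is usual for feasible interior point methods (IPMs), a strictly feasible point near the central path is given. The main case of interest is dense data with $m=\Theta(n^2)$, where the input has size $\Theta(n^4)$.

### 1.1 Literature Review

For $m=\Theta(n^2)$, the best classical bound is $\widetilde O(n^{4.5}+n^{2\omega})$, where $\omega$ is the matrix multiplication exponent. It is due to Huang et al. [4], improving on [3]. With the recent bound $\omega\le9/4$ [6] it reads $n^{4.5+o(1)}$. Song and Zhang [5] obtain faster methods for smaller $m$, but have the same exponent in this regime.

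Quantum IPMs (QIPMs) were proposed by Kerenidis and Prakash [2]. The closest predecessor of our work is the inexact-feasible QIPM (IF-QIPM) of Augustino, Nannicini, Terlaky and Zuluaga [1]. It expands each search direction in bases of the rowspace and nullspace of the constraints, so that tomography errors cannot destroy feasibility. Given these bases, it finds an $\epsilon$-optimal solution with

$$\widetilde O(n^{3.5}\kappa^2/\epsilon)\ \text{ QRAM accesses}\quad\text{and}\quad\widetilde O(n^{4.5})\ \text{ arithmetic operations},\tag{2}$$

where $\kappa$ bounds the condition numbers of all its Newton systems.

There have been three main refinements.

- Iterative refinement of the optimization problem [7] gives $\widetilde O(n^{3.5}\kappa_0^2)$ accesses, where $\kappa_0$ refers to the initial Newton system (see also the summary in [10]). It still takes $\widetilde O(n^{4.5})$ arithmetic operations.
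- For iterative refinement of each Newton system, [8, Section 1.1] reports $\widetilde O(n^{2.5}\theta\kappa+n^4)$. The block-encoding normalization $\theta$ can be of order $n$.
- Huang et al. [9] obtain time $(mn^{1.5}+n^3)\operatorname{poly}(\kappa',\log(mn/\epsilon))$, where $\kappa'$ bounds the condition numbers of their intermediate matrices.

Each of these bounds either contains the classical cost $n^{4.5}$ or depends on the conditioning along the central path.

Among first-order methods, multiplicative weights solvers [11, 12, 13] depend polynomially on the norms of optimal solutions, which here can be polynomial in $n$. The quantum ADMM of [10] is cubic in the inverse precision and reads all the data classically in each iteration.

### 1.2 Contributions of this paper

Our main result (Theorem 2) is an algorithm with total running time

$$\widetilde O(n^{3.5}\kappa_0/\epsilon).$$

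It returns the coordinates of an $\epsilon$-optimal solution in the two bases, and two classical matrix-vector products then give $X$ and $S$. Up to a constant, our $\kappa_0$ is at most the condition number of the first Newton system of [1]. If a QR factorization is treated as preprocessing, as it is in (2), then $\kappa_0=1$. In that accounting, **the factor $\kappa^2$ disappears from (2) and the term $n^{4.5}$ becomes $n^4$** (Corollary 1). This answers the question in [1] of whether the dependence on $\kappa$ can be improved.

Second, every quantum algorithm needs $\Omega(\min\{n^{3.5}\kappa_0/\epsilon,\,n^4\})$ accesses to the input, even if it only has to output $y$ (Theorem 3). Our bound is therefore optimal in all three parameters when $\kappa_0/\epsilon\le\sqrt n$. Classical algorithms need $\Omega(n^4)$ accesses already for constant $\kappa_0$ and $\epsilon$.

Third, we show that a small $\kappa$ is a strong hypothesis. It forces $1/\epsilon=O(\kappa^6)$, and it keeps the central path within a factor $\kappa^{O(1)}$ of its starting point in the semidefinite order. As a consequence, both exponents of $n$ in (2) can be lowered by $1/2$, at the price of a larger power of $\kappa$ (Corollary 2).

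The main algorithm takes a single long step from the starting point. It finds this step by solving a bilinear saddle-point problem to accuracy about $\epsilon/n$. An extragradient method needs about $n/\epsilon$ matrix-vector products for this, and computing all of them accurately would be too expensive. We arrange the method recursively so that the *sum* of the inverse precisions of all products is $\widetilde O(n/\epsilon)$. Moreover, errors matter only in the operator norm, in which tomography is cheaper by a factor $\sqrt n$ than in the Frobenius norm.

Several ingredients come from earlier work. The use of two bases to guarantee feasibility is from [1]. The recursion builds on mirror-prox [14], on inexact proximal extragradient steps [16], and on the two-level variance reduction of [15]. Our tomography lemma is a variant of the unbiased tomography of [17], which rests on [18, 19]. To our knowledge, the damped recursion in Lemma 5 and the confinement result in Theorem 4 are new.

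Section 2 collects quantum tools and Section 3 reformulates (1). Section 4 contains the technical results, and Section 5 states the algorithm. Section 6 proves the upper and lower bounds and examines $\kappa$. Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $Z^+$ for the pseudoinverse. We identify $\mathcal S^n$ isometrically with $\mathbb R^N$, so linear maps into $\mathcal S^n$ are matrices and have singular values. The notation $\widetilde O$ hides polylogarithmic factors in dimensions, condition numbers, inverse precisions and inverse failure probabilities.

We use the computational model of [1]. It has a classical-write, quantum-read QRAM, indexed-SWAP gates, and unit-cost real arithmetic. Stored matrices use the standard data structure, which holds their entries and partial sums of squared entries. Products, inverses and square roots of $n\times n$ matrices cost $\widetilde O(n^\omega)$, and we only need $\omega<2.5$. *Time* is the total number of QRAM accesses, gates and arithmetic operations. Circuits that do not depend on the problem data are regarded as precompiled.

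### 2.1 Useful results on block-encoded matrices

A matrix or column vector $Z$ has an *$(\alpha,T)$-encoding* if, for every $\xi>0$, some circuit of time $T\operatorname{polylog}(1/\xi)$ has top-left block within $\xi$ of $Z/\alpha$.

**Proposition 1** ([23], Lemmas 50, 52, 53, Theorems 31, 41, Corollary 62)**.**

(a) A matrix or vector $Z$ stored in QRAM has a $(\|Z\|_F,\widetilde O(1))$-encoding. Normalizations multiply under products and add under sums or stacking. Times add, up to polylogarithmic overhead.

(b) Suppose $Z$ has an $(O(1),T)$-encoding and its nonzero singular values are at least $\sigma$. Then $ZZ^+$ has an $(O(1),\widetilde O(T/\sigma))$-encoding, and $Z^+$ has an $(O(1/\sigma),\widetilde O(T/\sigma))$-encoding.

(c) If a Hermitian matrix $\Lambda$ has a $(1,T)$-encoding, then $e^{it\Lambda}$ has a $(1,\widetilde O((1+|t|)T))$-encoding.

### 2.2 Tomography with symmetric errors

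Call a random vector *$\eta$-noise* if its coordinates are independent, symmetric about $0$, and at most $\eta$ in absolute value.

**Lemma 1.** Let $v\in\mathbb R^d$ have an $(\alpha,T)$-encoding, and let $0<\eta\le\alpha$ and $\zeta>0$. In time $\widetilde O(\sqrt d\,\alpha T/\eta+d)$ we can output a vector whose distribution is within total variation distance $\zeta$ of that of $v+e$, where $e$ is $\eta$-noise.

*Proof.* Rescale so that $\alpha=1$, and pad $d$ to a power of two. Let a register hold $x\in\{0,1\}^d$. Apply the encoding of $v$, multiply the index state $|j\rangle$ by $(-1)^{x_j}$ using two indexed-SWAP gates, and apply Hadamard gates to the index. This encodes the diagonal matrix with entries $\Lambda_{xx}=d^{-1/2}\sum_j(-1)^{x_j}v_j$.

By Proposition 1(c), we can apply $e^{-it\sqrt d\Lambda/2}$ to the uniform superposition over $x$. Up to a global phase and an arbitrarily small error, this prepares

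$$\bigotimes_{j=1}^d\frac{|0\rangle+e^{itv_j}|1\rangle}{\sqrt2}$$

in time $\widetilde O(t\sqrt d\,T+d)$. We analyze exact copies of this state and charge the preparation errors to $\zeta$.

Measure each qubit in the basis $(|0\rangle\pm e^{ia}|1\rangle)/\sqrt2$, with an independent uniform angle $a$. Record $a$ for outcome $+$ and $a+\pi$ for outcome $-$. The recorded angle $\varphi$ has density $(1+\cos(\varphi-tv_j))/(2\pi)$. This density is symmetric about $tv_j$, and $\mathbb E\,e^{i\varphi}=e^{itv_j}/2$.

Repeat $R$ times and take the argument of $\sum e^{i\varphi}$. This estimates $tv_j$ modulo $2\pi$. The errors, taken in $(-\pi,\pi)$, are symmetric and independent across $j$. By Hoeffding's inequality, each exceeds $1$ in absolute value with probability $e^{-\Omega(R)}$.

Do this for $t=1,2,4,\dots$, stopping at the first $t\ge\pi/\eta$. For a logarithmic $R$, all errors are at most $1$ except with probability $\zeta/2$. In that event the first estimate has no ambiguity, since $|v_j|\le1$. Each later estimate is the unique representative modulo $2\pi$ within distance $3<\pi$ of twice the previous one. The last estimate, divided by $t$, is $v_j$ plus the last angular error divided by $t$. These final errors form $\eta$-noise. ∎

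**Lemma 2.** Let $\mathcal T:\mathbb R^d\to\mathcal S^n$ have largest singular value at most $\sigma$, and let $e$ be $\eta$-noise. With probability at least $1-\zeta$,

$$\|\mathcal Te\|\le\sigma\eta\sqrt{2n\ln(2n/\zeta)}.$$

*Proof.* Let $T_j\in\mathcal S^n$ be the images of the standard basis vectors, and let $f_1,\dots,f_n$ be an orthonormal basis of $\mathbb R^n$. For a unit vector $u$,

$$\sum_j\|T_ju\|^2=\sum_l\big\|\mathcal T^\top\big(\tfrac12(f_lu^\top+uf_l^\top)\big)\big\|^2\le n\sigma^2.$$

Thus $\sum_je_j^2T_j^2\preceq n\sigma^2\eta^2I$. Conditioned on the values $|e_j|$, the matrix $\mathcal Te$ is a Rademacher series. By [24, Theorem 4.1], applied to both signs, its norm exceeds $s$ with probability at most $2n\exp(-s^2/(2n\sigma^2\eta^2))$. ∎

## 3 Primal and Dual SDOs as a Saddle-Point Problem

### 3.1 Normalization and condition numbers

Write $\mathcal A^\top y=\sum_iy_iA^{(i)}$ and let $L$ be the range of $\mathcal A^\top$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projectors onto $L$ and $L^\perp$. As in [1], we are given a basis of $L^\perp$, viewed as a map $\mathcal Q:\mathbb R^{N-m}\to\mathcal S^n$. We are also given a strictly feasible $(X_0,y_0,S_0)$ with

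$$\|S_0^{1/2}X_0S_0^{1/2}-\nu_0I\|_F\le\nu_0/3,\qquad\nu_0=X_0\bullet S_0/n.$$

This covers every neighborhood allowed in the convergence theorem of [1]. We scale $b$ so that $\nu_0=1$ and take $0<\epsilon<1$. For general $\nu_0$, replace $\epsilon$ by $\epsilon/\nu_0$.

We also normalize to $S_0=I$ by the congruences $X\mapsto S_0^{1/2}XS_0^{1/2}$ and $S\mapsto S_0^{-1/2}SS_0^{-1/2}$, applied to the data and to both bases. This is free if $S_0$ is a multiple of $I$, as for the self-dual starting point described in [1]. Otherwise it takes $\widetilde O(n^{2+\omega})=o(n^{4.5})$ operations once, which is within the $\widetilde O(n^{2\omega})$ cost of the factorization in [1]. From now on,

$$S_0=I,\qquad\operatorname{tr}X_0=n,\qquad\tfrac23I\preceq X_0\preceq\tfrac43I,$$

and the normalized $\mathcal A^\top$ and $\mathcal Q$ are stored in QRAM. We let **$\kappa_0$ be a known upper bound on the condition numbers of these two matrices**.

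To compare $\kappa_0$ with $\kappa$, put $\|Z\|_W=\|W^{1/2}ZW^{1/2}\|_F$. Let $W\succ0$ be the Nesterov–Todd scaling of an iterate, so that $WSW=X$. The Newton matrix $M$ of [1] sends $(z,y)$ to the symmetrized product of $W^{1/2}SW^{1/2}$ with

$$W^{-1/2}(\mathcal Qz)W^{-1/2}-W^{1/2}(\mathcal A^\top y)W^{1/2}.$$

These two terms are orthogonal. The eigenvalues of $W^{1/2}SW^{1/2}$ are the square roots of those of $XS$. Hence, with $\nu=X\bullet S/n$,

$$\|M(z,y)\|_F^2=\nu\big(\|\mathcal Qz\|_{W^{-1}}^2+\|\mathcal A^\top y\|_W^2\big)\tag{3}$$

on the central path, and the same holds up to a factor in $[2/3,4/3]$ in the neighborhood above. At the starting point, $W=X_0^{1/2}$ is within a constant factor of $I$. So we may take $\kappa_0$ to be a constant times the condition number of the first Newton matrix, and in particular $\kappa_0=O(\kappa)$.

### 3.2 The saddle-point problem

The linear constraints in (1) say that $X\in X_0+L^\perp$ and $S\in I+L$. For such a pair, $(X-X_0)\bullet(S-I)=0$, that is,

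$$X\bullet S=\operatorname{tr}X+X_0\bullet S-n.\tag{4}$$

Let $\Delta_k$ be the set of $k$-tuples of positive semidefinite $n\times n$ matrices with total trace $1$. On tuples, $\|\cdot\|_1$ denotes the sum of the trace norms and $\|\cdot\|_\infty$ the largest operator norm. Put $G=X_0^{-1/2}$, so that $\|G\|^2\le3/2$. For $p=(p_1,p_2)\in\Delta_2$, define

$$\widehat X=np_1,\qquad\widehat S=nGp_2G,\qquad r(p)=\tfrac1n\big(\Pi(\widehat X-X_0),\ \Pi^\perp(\widehat S-I)\big).$$

By construction, $\operatorname{tr}\widehat X+X_0\bullet\widehat S=n$. Strict feasibility implies that (1) has an optimal pair with zero gap. By (4), this pair corresponds to some $p^*\in\Delta_2$ with $r(p^*)=0$. Conversely, a point with small residual can be rounded.

**Lemma 3.** Suppose $p\in\Delta_2$ and $\|r(p)\|_\infty\le\epsilon/(8n)$. Let $\Delta X\in L^\perp$ and $\Delta S\in L$ be within $\epsilon/8$, in operator norm, of $\Pi^\perp(\widehat X-X_0)$ and $\Pi(\widehat S-I)$ respectively. Then

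$$X=X_0+(1-\tfrac\epsilon2)\Delta X,\qquad S=I+(1-\tfrac\epsilon2)\Delta S$$

are strictly feasible, and $X\bullet S\le\epsilon n$.

*Proof.* The linear constraints hold exactly. We have $X_0+\Delta X=\widehat X+E_1$ and $I+\Delta S=\widehat S+E_2$, with $\|E_1\|,\|E_2\|\le\epsilon/4$. Therefore

$$X=(1-\tfrac\epsilon2)(\widehat X+E_1)+\tfrac\epsilon2X_0\succeq(\tfrac\epsilon3-\tfrac\epsilon4)I\succ0,$$

and likewise $S\succ0$. Finally,

$$\operatorname{tr}X+X_0\bullet S\le(1-\tfrac\epsilon2)(1+\tfrac\epsilon2)n+\epsilon n\le(1+\epsilon)n,$$

and (4) gives the bound on the gap. ∎

For $q\in\Delta_4$, let $f(p,q)=\langle q,(r(p),-r(p))\rangle$. Then $\max_qf(p,q)=\|r(p)\|_\infty$. On $\mathcal Z=\Delta_2\times\Delta_4$, define $F=(\nabla_pf,-\nabla_qf)$.

**Lemma 4.** If $w=(p,q)\in\mathcal Z$ satisfies $\langle F(w),w-u\rangle\le\gamma$ for all $u\in\mathcal Z$, then $\|r(p)\|_\infty\le\gamma$.

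*Proof.* For $u=(p^*,q')$, the left side equals $f(p,q')-f(p^*,q)=f(p,q')$. Maximize over $q'$. ∎

We use the norm $|(p,q)|=(\|p\|_1^2+\|q\|_1^2)^{1/2}$. Its dual norm $|\cdot|_*$ is given by the same formula with $\|\cdot\|_\infty$. The diameter of $\mathcal Z$ is less than $3$. The map $F$ is affine, with skew-symmetric linear part $\mathcal J(p,q)=(\mathcal K^\top q,-\mathcal Kp)$, where

$$\begin{aligned}\mathcal Kp&=\big(\Pi p_1,\ \Pi^\perp(Gp_2G),\ -\Pi p_1,\ -\Pi^\perp(Gp_2G)\big),\\ \mathcal K^\top q&=\big(\Pi(q_1-q_3),\ G\,[\Pi^\perp(q_2-q_4)]\,G\big).\end{aligned}\tag{5}$$

Projections do not increase the Frobenius norm, which lies between the operator norm and the trace norm. Hence $|\mathcal Jv|_*\le2|v|$.

For a six-tuple $\theta$ of symmetric matrices, define $\chi(\theta)\in\mathcal Z$ by exponentiating each block and normalizing each of the two groups to total trace $1$. Let $D(u,\theta)$ be the sum, over the two groups, of the quantum relative entropy of $u$ with respect to $\chi(\theta)$. For $u\in\mathcal Z$, the quantum Pinsker inequality and the definition of relative entropy give

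$$\tfrac12|u-\chi(\theta)|^2\le D(u,\theta),\qquad D(u,0)\le\ln(8n^2),\tag{6}$$

$$\langle\theta-\theta',\chi(\theta')-u\rangle=D(u,\theta)-D(u,\theta')-D(\chi(\theta'),\theta).\tag{7}$$

## 4 Technical Results

### 4.1 Projections and coordinates in the operator norm

Both procedures below take a classically given $V\in\mathcal S^n$. They can be made to fail with probability at most $\zeta$, at a cost polylogarithmic in $1/\zeta$.

Put $\mu=n\kappa_0$. Once scaled to have Frobenius norm $1$, each of $\mathcal A^\top$ and $\mathcal Q$ has a $(1,\widetilde O(1))$-encoding and singular values in $[1/\mu,1]$.

**Proposition 2.** For $0<\delta\le1$, we can compute $Z\in\mathcal S^n$ with $\|Z-\Pi V\|\le\delta\|V\|_F$ in time $\widetilde O(n^{2.5}\kappa_0/\delta)$.

*Proof.* Assume $\|V\|_F=1$ and store $V$ in QRAM, in time $\widetilde O(n^2)$. By Proposition 1, $\Pi V$ has an $(O(1),\widetilde O(\mu))$-encoding. Apply Lemma 1 with $d=N$ and $\eta=\delta/\sqrt{2n\ln(2n/\zeta)}$. This takes time $\widetilde O(n\mu/\eta)$, and Lemma 2 bounds the error. ∎

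Exact feasibility requires the coordinates of a projection in a given basis. Estimating them directly would cost a second factor of $\kappa_0$. We avoid this by filtering the noise with iterated Tikhonov regularization [20].

**Proposition 3.** Let $\mathcal T\in\{\mathcal A^\top,\mathcal Q\}$ and $0<\delta\le1/n$. We can compute $u$ with $\|\mathcal Tu-\mathcal T\mathcal T^+V\|\le\delta\|V\|_F$ in time $\widetilde O(n^{2.5}\kappa_0/\delta)$.

*Proof.* Assume $\|\mathcal T\|_F=\|V\|_F=1$, and put $u^*=\mathcal T^+V$, so that $\|u^*\|\le\mu$. Let

$$k=\lceil\log_2\mu\rceil,\qquad\sigma_j=2^j/\mu,\qquad\eta=\frac{\delta}{(k+1)\sqrt{2n\ln(2n/\zeta)}}.$$

Using Lemma 1, compute

$$u_0=u^*+e_0,\qquad u_j=\begin{pmatrix}\mathcal T\\ \sigma_jI\end{pmatrix}^{+}\begin{pmatrix}V\\ \sigma_ju_{j-1}\end{pmatrix}+e_j\quad(1\le j\le k),$$

where $e_j$, conditioned on the past, is $(\eta/\sigma_j)$-noise. Since $\mathcal T^\top V=\mathcal T^\top\mathcal Tu^*$,

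$$u_j-u^*=\Phi_j(u_{j-1}-u^*)+e_j,\qquad\Phi_j=\sigma_j^2(\mathcal T^\top\mathcal T+\sigma_j^2I)^{-1}.$$

We first bound the time. Each $\Phi_j$ is a contraction, so $\|u_j\|\le\mu+\sum_in\eta/\sigma_i\le3\mu$. By Proposition 1, the vector estimated in round $j$ has an $(O(\mu),\widetilde O(1/\sigma_j))$-encoding. The factors $\sigma_j$ cancel in Lemma 1, so each round takes time $\widetilde O(n\mu/\eta)=\widetilde O(n^{2.5}\kappa_0/\delta)$.

For the error, expand

$$\mathcal T(u_k-u^*)=\sum_{j=0}^k\mathcal T\Phi_k\cdots\Phi_{j+1}e_j.$$

The $\Phi_i$ commute. So for $j<k$, the map applied to $e_j$ has norm at most

$$\max_{s\ge0}\frac{s\,\sigma_{j+1}^2}{s^2+\sigma_{j+1}^2}=\sigma_j.$$

For $j=k$ it has norm at most $1\le\sigma_k$. By Lemma 2, each summand has operator norm at most $\delta/(k+1)$. The total failure probability is $O(k\zeta)$, and we rescale $\zeta$. ∎

### 4.2 A recursive extragradient method

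Fix $0<\beta\le1/8$ and $\tau\ge0$. Suppose a procedure $\mathrm{Mult}(v,\delta)$ returns $\mathcal Jv+\xi$, where the error $\xi$ is arbitrary subject to

$$|\xi|_*\le\delta|v|+\tau.\tag{8}$$

Define step lengths

$$\lambda_j=\frac14\Big(\frac{2-\beta}{1+\beta}\Big)^j.$$

Algorithm 1 builds a step of length $\lambda_j$ from two steps of length $\lambda_{j-1}$. It shortens the first of these by the factor $1-\beta$. The slack gained in this way absorbs the errors of Mult.

> **Algorithm 1:** $\mathrm{Step}_j(\theta,g)$
>
> If $j=0$, return $\chi(\theta-\lambda_0g)$. Otherwise put $c=\chi(\theta)$, $\lambda=\lambda_{j-1}$ and $\delta=\beta/(64\lambda)$.
>
> 1. $w_1\leftarrow\mathrm{Step}_{j-1}(\theta,g)$.
> 2. $\theta'\leftarrow\theta-(1-\beta)\lambda\,[g+\mathrm{Mult}(w_1-c,\delta)]$ and $c'\leftarrow\chi(\theta')$.
> 3. $w_2\leftarrow\mathrm{Step}_{j-1}\big(\theta',\ g+\mathrm{Mult}(c'-c,\delta)\big)$.
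> 4. Return $w=[(1-\beta)w_1+w_2]/(2-\beta)$.

**Lemma 5.** Let $c=\chi(\theta)$ and $\widehat F(v)=g+\mathcal J(v-c)$. The output $w$ of $\mathrm{Step}_j(\theta,g)$ lies in $\mathcal Z$ and satisfies

$$\lambda_j\big[\langle\widehat F(w),w-u\rangle-3j\tau\big]\le D(u,\theta)-\frac\beta8|w-c|^2\qquad\text{for all }u\in\mathcal Z.\tag{9}$$

*Proof.* The output is a convex combination of values of $\chi$, so it lies in $\mathcal Z$. We prove (9) by induction on $j$.

For $j=0$, apply (7) with $\theta'=\theta-\lambda_0g$, and then (6):

$$\lambda_0\langle g,w-u\rangle\le D(u,\theta)-\tfrac12|w-u|^2-\tfrac12|w-c|^2.$$

We also have

$$\lambda_0\langle\mathcal J(w-c),w-u\rangle\le\tfrac12|w-c|\,|w-u|\le\tfrac12|w-u|^2+\tfrac18|w-c|^2.$$

Adding these inequalities proves (9).

Now let $j\ge1$. Let $\xi_1,\xi_2$ be the errors of the two calls to Mult, and put

$$a_0=|u-c|,\quad a_1=|w_1-c|,\quad a_2=|c'-c|,\quad a_3=|w_2-c'|.$$

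The affine map associated with the second recursive call is $\widehat F+\xi_2$. Apply the induction hypothesis to the first call at the point $c'$, then (7), then the induction hypothesis to the second call at $u$:

$$\begin{aligned}\lambda\big[\langle\widehat F(w_1),w_1-c'\rangle-3(j-1)\tau\big]&\le D(c',\theta)-\tfrac\beta8a_1^2,\\ (1-\beta)\lambda\langle\widehat F(w_1)+\xi_1,c'-u\rangle&=D(u,\theta)-D(u,\theta')-D(c',\theta),\\ \lambda\big[\langle\widehat F(w_2)+\xi_2,w_2-u\rangle-3(j-1)\tau\big]&\le D(u,\theta')-\tfrac\beta8a_3^2.\end{aligned}$$

Multiply the first line by $1-\beta$ and add all three. Since $\mathcal J$ is skew-symmetric, $\langle\widehat F(v),v-u\rangle=\langle\widehat F(u),v-u\rangle$ is affine in $v$. Using this and $D(c',\theta)\ge a_2^2/2$, we obtain

$$(2-\beta)\lambda\big[\langle\widehat F(w),w-u\rangle-3(j-1)\tau\big]\le D(u,\theta)-\tfrac\beta8\big[(1-\beta)a_1^2+4a_2^2+a_3^2\big]+E,$$

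where $E=(1-\beta)\lambda\langle\xi_1,u-c'\rangle+\lambda\langle\xi_2,u-w_2\rangle$. By (8) and the bound on the diameter of $\mathcal Z$,

$$\begin{aligned}E&\le3(2-\beta)\lambda\tau+\tfrac\beta{64}\big[a_1(a_0+a_2)+a_2(a_0+a_2+a_3)\big]\\&\le3(2-\beta)\lambda\tau+\tfrac\beta{64}\big[a_0^2+a_1^2+\tfrac52a_2^2+\tfrac12a_3^2\big].\end{aligned}$$

Since $a_0^2\le2D(u,\theta)$ and $\beta\le1/8$, it follows that

$$(2-\beta)\lambda\big[\langle\widehat F(w),w-u\rangle-3j\tau\big]\le(1+\beta)D(u,\theta)-\tfrac\beta8\big[\tfrac34a_1^2+3a_2^2+\tfrac34a_3^2\big].$$

Finally, $(2-\beta)|w-c|\le a_1+a_2+a_3$. By the Cauchy–Schwarz inequality,

$$\tfrac34a_1^2+3a_2^2+\tfrac34a_3^2\ge\tfrac13(a_1+a_2+a_3)^2\ge\tfrac{(2-\beta)^2}{3}|w-c|^2\ge(1+\beta)|w-c|^2.$$

Substituting this and dividing by $1+\beta$ gives (9). ∎

**Lemma 6.** Let $\ell\ge8$ and $\beta=1/\ell$. Then $\lambda_\ell\ge2^\ell/30$. Moreover, $\mathrm{Step}_\ell$ makes fewer than $2^{\ell+1}$ calls to Mult, and the sum of $1/\delta$ over these calls is at most $16\ell^22^\ell$.

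*Proof.* We have $2e^{-2\beta}\le(2-\beta)/(1+\beta)\le2$. Hence $\lambda_\ell\ge2^\ell/(4e^2)$ and $\lambda_j\le2^j/4$. For each $0\le j<\ell$, there are $2^{\ell-j}$ calls with $1/\delta=64\ell\lambda_j\le16\ell\,2^j$. Sum over $j$. ∎

## 5 A Quantum Algorithm for SDO

> **Algorithm 2**
>
> Set $\gamma=\epsilon/(8n)$, $\ell=\lceil\log_2(120\ln(8n^2)/\gamma)\rceil$, $\beta=1/\ell$ and $\tau=\gamma/(12\ell)$.
>
> 1. Using Proposition 2, compute $g$ with $|g-F(\chi(0))|_*\le\gamma/12$.
> 2. Compute $(p,q)=\mathrm{Step}_\ell(0,g)$. Put $\widehat X=np_1$ and $\widehat S=nGp_2G$.
> 3. Apply Proposition 3 with $\delta=\gamma/3$ to $(\mathcal Q,\widehat X-X_0)$ and to $(\mathcal A^\top,I-\widehat S)$. Call the results $\Delta z$ and $\Delta y$.
> 4. Return $z=(1-\epsilon/2)\Delta z$ and $y=y_0+(1-\epsilon/2)\Delta y$.

To implement $\mathrm{Mult}(v,\delta)$, we evaluate the four distinct projections in (5) by Proposition 2 with precision $\delta/2$, using $\Pi^\perp V=V-\Pi V$. The resulting error is at most $\delta|v|$.

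The term $\tau$ in (8) accounts for inexact matrix exponentials. Every argument $g$ in the recursion differs from $F(\chi(\theta))$ by the error of step 1 and at most one Mult error per level. So $|g|_*=O(1)$ and $|\theta|_*=O(2^\ell)$ throughout. We replace the exponential of each block $\theta_i$ by $(I+\theta_i/2^k)^{2^k}$, computed with $k=O(\log(n/\epsilon))$ squarings. After normalization, this gives a point of $\mathcal Z$ within $\tau/6$ of $\chi(\theta)$.

For the analysis, associate with the computed values of $\theta$ the exact points $\chi(\theta)$ and their convex combinations. Each computed point is within $\tau/6$ of its exact counterpart. Each argument of Mult is therefore within $\tau/3$ of the exact argument $v$, and the total error is at most

$$\delta(|v|+\tau/3)+2\tau/3\le\delta|v|+\tau.$$

Thus the exact points form a run of Algorithm 1 that obeys (8).

**Theorem 1.** If all quantum subroutines succeed, then $X=X_0+\mathcal Qz$, $y$ and $S=C-\mathcal A^\top y$ are strictly feasible and $\epsilon$-optimal.

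*Proof.* Let $w$ be the exact counterpart of the output of step 2. By Lemmas 5 and 6, inequality (6), and the accuracy of step 1, every $u\in\mathcal Z$ satisfies

$$\langle F(w),w-u\rangle\le\frac{\ln(8n^2)}{\lambda_\ell}+3\ell\tau+3\cdot\frac\gamma{12}\le\frac{3\gamma}4.$$

By Lemma 4, the computed $p$ has $\|r(p)\|_\infty\le3\gamma/4+\tau/3\le\gamma$.

Both matrices in step 3 have Frobenius norm at most $3n$. Hence $\Delta X=\mathcal Q\Delta z$ and $\Delta S=-\mathcal A^\top\Delta y$ are within $n\gamma=\epsilon/8$ of the projections in Lemma 3. That lemma completes the proof. ∎

## 6 Complexity

### 6.1 Running time

**Theorem 2.** In the setting of Section 3.1, Algorithm 2 runs in time

$$\widetilde O(n^{3.5}\kappa_0/\epsilon).$$

With probability at least $1-1/n$, it returns $(z,y)$ such that $(X_0+\mathcal Qz,\ y,\ C-\mathcal A^\top y)$ is strictly feasible and $\epsilon$-optimal. Writing out $X$ and $S$ takes $O(n^4)$ further arithmetic operations.

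*Proof.* We have $2^\ell=\widetilde O(n/\epsilon)$. By Proposition 2 and Lemma 6, the projections in step 2 take total time $\widetilde O(n^{2.5}\kappa_0\cdot\ell^22^\ell)$. The exponentials and the products with $G$ take time $\widetilde O(2^\ell n^\omega)$, which is smaller. Steps 1 and 3 make $O(1)$ calls to Propositions 2 and 3 with precision $\Theta(\gamma)$, and so take time $\widetilde O(n^{2.5}\kappa_0/\gamma)$.

Give each of the $O(2^\ell)$ quantum calls a failure probability that is a small multiple of $1/(n2^\ell)$. A union bound and Theorem 1 prove correctness. The final claim accounts for two matrix-vector products. ∎

**Corollary 1.** Suppose that, as in [1], a QR factorization of the constraint matrix is computed in preprocessing. Then an explicit $\epsilon$-optimal triple can be found in time $\widetilde O(n^{3.5}/\epsilon)+O(n^4)$, with no dependence on any condition number.

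*Proof.* Factor the normalized $\mathcal A^\top$. This gives orthonormal bases of $L$ and $L^\perp$, for which $\kappa_0=1$. Apply Theorem 2 with these bases, and recover the original $y$ by one triangular solve. ∎

### 6.2 A matching lower bound

In this subsection, a *query* is any classical or quantum access to the stored input.

**Theorem 3.** There is an absolute constant $c_0$ such that the following holds. Let $n=4k+1$ with $k$ even and sufficiently large, let $t\ge1$, and let $\epsilon\le1/4$. Consider the instances with $m=2k^2+1$ and $X_0=S_0=I$ whose two bases have condition number at most $\kappa_0=c_0t$.

Suppose that on each such instance an algorithm finds, with probability at least $2/3$, a dual feasible $y$ whose objective value is within $\epsilon n$ of the optimum. If the algorithm is quantum, it makes $\Omega(\min\{n^{3.5}\kappa_0/\epsilon,\ n^4\})$ queries. If it is classical, it makes $\Omega(n^4)$ queries.

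*Proof.* We embed $k^2$ approximate counting problems [22] in one instance.

*Hidden data.* Let $h$ be the least positive even integer with $h\ge480\epsilon\sqrt k/t$. Note that $h=O(\sqrt k)$. Let $H$ be a $k^2\times k^2$ sign matrix whose rows are independent and uniform among those with sum $\pm h$.

We claim that $\|H\|\le11k$ with probability $1-o(1)$. Generate each row as follows. Fill $h$ random positions with a common random sign, match the other positions at random, and give each matched pair opposite random signs. Write $H=H'+H''$, where $H'$ is the matched part.

Condition on the matchings. For unit vectors $u,v$, the quantity $u^\top H'v$ is a Rademacher sum of variance at most $2$. It exceeds $5k$ with probability at most $e^{-25k^2/4}$. A union bound over two $1/4$-nets, each of size at most $9^{k^2}$, gives $\|H'\|\le10k$ with probability $1-o(1)$. The rows of $H''$ have $h$ nonzero entries. By a Chernoff bound, all its columns have at most $k$ nonzero entries with probability $1-o(1)$. Then $\|H''\|\le\sqrt{hk}\le k$, which proves the claim.

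*The instance.* Regard $\mathcal B=H/k$ as a map on $k\times k$ matrices, and let $\mathbf 1$ be the all-ones $k\times k$ matrix. The dual variable is $y=(tks,U,Y)$, with $s\in\mathbb R$ and $U,Y\in\mathbb R^{k\times k}$. Its slack is

$$S=(1+ks)\ \oplus\begin{pmatrix}(1-s)I&U-st\mathbf 1\\(U-st\mathbf 1)^\top&(1-s)I\end{pmatrix}\oplus\begin{pmatrix}(1-s)I&Y-\mathcal BU\\(Y-\mathcal BU)^\top&(1-s)I\end{pmatrix}.$$

This defines the matrices $A^{(i)}$, with $C=I$. Set $b_i=\operatorname{tr}A^{(i)}$, so that $(I,0,I)$ is on the central path. The objective is $b^\top y=n-\operatorname{tr}S=3ks$, and its maximum is attained at $s=1$.

The space $L$ is spanned by $k\oplus(-I_{4k})$ together with all choices of the two off-diagonal blocks. So $L$ does not depend on $H$, and we fix an orthonormal $\mathcal Q$. Only the signs of entries of the $A^{(i)}$ depend on $H$. Each query can therefore be simulated with $O(1)$ queries to $H$.

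Assume $\|\mathcal B\|\le11$. We have

$$\|\mathcal A^\top y\|_F^2=(k^2+4k)s^2+2\|U-st\mathbf 1\|_F^2+2\|Y-\mathcal BU\|_F^2.$$

This is $O(\|y\|^2)$. Bounding $tk|s|$, $\|U\|_F$ and $\|Y\|_F$ in turn also gives $\|y\|=O(t)\|\mathcal A^\top y\|_F$. Hence the condition number is at most $c_0t$.

*Decoding.* A correct output has $0\le1-s\le2\epsilon$, so $s\ge1/2$. By feasibility, both off-diagonal blocks have operator norm at most $2\epsilon$. Consequently,

$$\|Y-st\mathcal B\mathbf 1\|_F\le2\epsilon\sqrt k\,(1+\|\mathcal B\|)\le24\epsilon\sqrt k.$$

Each entry of $st\mathcal B\mathbf 1$ has the sign of a row sum of $H$, and has magnitude at least $th/(2k)\ge240\epsilon/\sqrt k$. So at most $k^2/100$ entries of $Y$ have the wrong sign. The algorithm therefore predicts the sign of a uniformly random row sum with error probability at most $1/3+1/100+o(1)<0.35$.

*Quantum algorithms.* We use the adversary method [21]. Choose a random row of $H$, and flip a uniformly random set of $h$ of its entries that carry the majority sign. Call the result $\bar H$. The sum of that row changes sign, and the distribution of $(H,\bar H)$ is symmetric. Given $H$, each position is flipped with probability at most $2h/k^4$.

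Let $\psi$ and $\bar\psi$ be the purified states of the algorithm on the two inputs. Let $P$ project onto queries to flipped positions. A query changes $|\langle\psi,\bar\psi\rangle|$ by at most $\|P\psi\|^2+\|P\bar\psi\|^2$, whose expectation is at most $4h/k^4$.

The overlap is initially $1$. At the end it is at most $\sqrt{e(1-\bar e)}+\sqrt{\bar e(1-e)}$, where $e$ and $\bar e$ are the two error probabilities for the chosen row. By the Cauchy–Schwarz inequality, this has expectation at most $2\sqrt{0.35\cdot0.65}<0.96$. The number of queries is thus

$$\Omega(k^4/h)=\Omega(\min\{k^{3.5}t/\epsilon,\ k^4\}).$$

*Classical algorithms.* Fix a row, and consider the first $k^2/4$ distinct entries read from it. Under the two possible signs of its sum, the conditional probabilities that the next entry is $+1$ lie in $[1/4,3/4]$ and differ by $O(h/k^2)$. By the chain rule, the two distributions of answers have relative entropy $O(h^2/k^2)=o(1)$.

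The error probability for this row is therefore at least $1/2-o(1)$, minus the probability that more than $k^2/4$ of its entries are read. Averaged over the rows, the latter probability must be at least $0.15-o(1)$. This requires $\Omega(k^4)$ queries in expectation. ∎

### 6.3 Comparison with existing algorithms for SDO

Table 1 omits logarithmic factors and preprocessing. Its last two rows are proved in Section 6.4.

| Reference | Method | Time |
|---|---|---|
| [4, 5] | Classical IPM | $n^{4.5+o(1)}$ |
| [1] | IF-QIPM | $n^{3.5}\kappa^2/\epsilon+n^{4.5}$ |
| [1] | Classical IF-IPM | $n^{4.5}\kappa$ |
| [7] | Refinement of the problem | $n^{3.5}\kappa_0^2+n^{4.5}$ |
| [8] | Refinement of the Newton systems | $n^{3.5}\kappa+n^4$ |
| [9] | Robust QIPM | $n^{3.5}\operatorname{poly}(\kappa')$ |
| **Theorem 2** | Quantum, output $(z,y)$ | $n^{3.5}\kappa_0/\epsilon$ |
| **Corollary 1** | Quantum after QR, output $(X,y,S)$ | $n^{3.5}/\epsilon+n^4$ |
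| **Corollary 2** | Quantum | $n^3\kappa^{O(1)}+n^4$ |
| **Corollary 2** | Classical | $n^4\kappa^{O(1)}$ |

*Table 1: Running times for dense problems with $m=\Theta(n^2)$.*

Since $\kappa_0=O(\kappa)$, Theorem 2 is never worse than (2), even when the costs of normalization and explicit output are included. It is faster than the classical IPMs when $\kappa_0/\epsilon\le n^{1-\Omega(1)}$. For much higher precision the classical methods remain preferable, and the bound in [8] can be smaller than ours when $\kappa<\kappa_0/\epsilon$.

The gap between $\kappa$ and $\kappa_0$ can be large even at constant precision. Take the instances of Theorem 3 with $t=1$, so that $\kappa_0=O(1)$. At $\nu=1/2$ the central slack is $(1+ks)\oplus(1-s)I$, with $s=1/3+o(1)$. The norms in (3) shrink $k\oplus(-I)\in L$ by a factor $\Theta(\sqrt n)$. They stretch by a factor $\Theta(\sqrt n)$ any matrix supported on the off-diagonal part of the first row and column, and such matrices lie in $L^\perp$. Thus $\kappa=\Omega(n)$, and the first term of (2) is at least of order $n^{5.5}$. For constant $\epsilon$, Theorem 2 gives $\widetilde O(n^{3.5})$.

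### 6.4 The relationship between $\kappa$ and the central path

Let $(X(\nu),y(\nu),S(\nu))$ denote the central path, on which $X(\nu)S(\nu)=\nu I$. In this subsection, $\kappa\ge2$ bounds the condition number of $M$ at the central points with $\nu\in[\epsilon,1]$.

This is the parameter of [1], up to a constant. To see this, suppose a strictly feasible pair satisfies $\|S^{1/2}XS^{1/2}-\nu I\|_F\le\nu/3$. Then the primal and dual barrier problems with parameter $\nu$ have Newton decrements at most $1/3$ there. By [25, Theorem 5.2.1],

$$\tfrac12X\preceq X(\nu)\preceq\tfrac32X,\qquad\tfrac12S\preceq S(\nu)\preceq\tfrac32S.\tag{10}$$

With the parameters suggested in [1], every $\nu\in[\epsilon,1]$ has such an iterate, and (3) shows that the two condition numbers are comparable.

For the next two proofs, apply a congruence that makes $X(1)=S(1)=I$. The scaling at $\nu$ is then $W=X(\nu)/\sqrt\nu$. Let $\rho_-$ and $\rho_+$ be the minimum and maximum of

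$$\left(\frac{\|U\|_{W^{-1}}^2+\|V\|_W^2}{\|U\|_F^2+\|V\|_F^2}\right)^{1/2}\qquad\text{over }(U,V)\in(L^\perp\times L)\setminus\{0\}.\tag{11}$$

**Proposition 4.** Let $\Gamma=3\kappa^3$. For every $\nu\in[\epsilon,1]$, the numbers $\rho_-$, $\rho_+$ and $\|W\|/\|W^{-1}\|$ lie in $[1/\Gamma,\Gamma]$. Moreover, $1/\epsilon\le3\kappa^6$.

*Proof.* We may assume $\nu<1$. Applying (3) at $\nu$ and at $1$ gives $\rho_+/\rho_-\le\kappa^2$.

Write $X=X(\nu)$ and $S=S(\nu)$, and take $U=X-I$ and $V=S-I$ in (11). The numerator is $(\|S-\nu I\|_F^2+\|X-\nu I\|_F^2)/\nu$. By (4), $\operatorname{tr}X+\operatorname{tr}S=n(1+\nu)$. It follows that the denominator and $\nu$ times the numerator both equal $\|X\|_F^2+\|S\|_F^2-2\nu n$. Hence

$$\rho_+\ge\nu^{-1/2}\ge1,\qquad\rho_-\ge\kappa^{-2}.$$

Let $w_1\ge w_n$ be the extreme eigenvalues of $W$, with orthonormal eigenvectors $u_1,u_n$. Decompose $u_1u_1^\top=V+R$, where $V\in L$ and $R=W^{-1}UW^{-1}$ for some $U\in L^\perp$. Then

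$$\|R\|_W^2=u_1^\top Uu_1\le\|U\|_F\le\|R\|_W/\rho_-.$$

So $\|R\|_W\le1/\rho_-$ and $\|V\|_F\le1+1/(\rho_-w_n)$. Since $L$ and $L^\perp$ are nonzero, we also have $w_n\le\rho_+$ and $\rho_-\le1/w_n$. Therefore

$$w_1=\|u_1u_1^\top\|_W\le\frac1{\rho_-}+\rho_+\Big(1+\frac1{\rho_-w_n}\Big)\le\frac{3\kappa^2}{w_n}.$$

Exchanging $(L,W)$ with $(L^\perp,W^{-1})$ gives the opposite estimate. Thus $d:=w_1w_n=\|W\|/\|W^{-1}\|$ lies in $[1/(3\kappa^2),3\kappa^2]$.

Finally, let $E=(u_1u_n^\top+u_nu_1^\top)/\sqrt2$. Decompose it orthogonally as $W^{1/2}VW^{1/2}+W^{-1/2}UW^{-1/2}$, with new $V\in L$ and $U\in L^\perp$. Then

$$1=E\bullet(d^{1/2}V+d^{-1/2}U)\le\sqrt3\,\kappa\,(\|V\|_F^2+\|U\|_F^2)^{1/2}\le\sqrt3\,\kappa/\rho_-.$$

Hence $\nu^{-1/2}\le\rho_+\le\kappa^2\rho_-\le\sqrt3\,\kappa^3$. ∎

For this Newton system, then, a factor of $\kappa$ in a running time always contains a power of $1/\epsilon$.

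**Theorem 4.** There is a number $B=\kappa^{O(1)}$, independent of $n$ and $m$, such that for all $\nu\in[\epsilon,1]$,

$$B^{-1}X(1)\preceq X(\nu)\preceq BX(1),\qquad B^{-1}S(1)\preceq S(\nu)\preceq BS(1).$$

*Proof.* Write $\lesssim$ and $\approx$ for comparisons up to a factor $\Gamma^{O(1)}$ with an absolute exponent. By Proposition 4, every scaling $W$ on this part of the path satisfies

$$\|V\|_W\approx\|V\|_F\ \ (V\in L),\qquad\|\Pi^\perp Z\|_F\lesssim\|Z\|_W\ \ (Z\in\mathcal S^n),\qquad\|W\|\approx\|W^{-1}\|.\tag{12}$$

The middle estimate follows from $\|\Pi^\perp Z\|_F^2\le\|Z\|_W\|\Pi^\perp Z\|_{W^{-1}}$. All three remain true when $(L,W)$ and $(L^\perp,W^{-1})$ are exchanged.

Let $K=\Gamma^a$, where $a$ is an absolute constant that is large compared with the implicit exponents below. Suppose that $\|W\|\ge K^6$ somewhere on the path. By continuity, there are scalings $W_1,W_2$ on the path with $\|W_1\|=K$ and $\|W_2\|=K^6$.

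Put $|x|_i=(x^\top W_ix)^{1/2}$. For any vectors $u,x$, the norm $\|ux^\top+xu^\top\|_{W_i}$ lies between $\sqrt2\,|u|_i|x|_i$ and $2|u|_i|x|_i$. Let $\mathcal F$ be the span of the eigenvectors of $W_2$ with eigenvalue at most $K$. Let $\mathcal F_-\subseteq\mathcal F$ be the span of those with eigenvalue less than $1/K$.

We first show that

$$|x|_1\approx\|x\|\ \ (x\in\mathcal F),\qquad x^\top W_1^{-1}x\approx\|x\|^2\ \ (x\in\mathcal F_-^\perp).\tag{13}$$

Let $v$ be a unit eigenvector for the smallest eigenvalue of $W_2$. Then $v\in\mathcal F$ and $|v|_2\approx K^{-3}$. For a unit vector $x\in\mathcal F$, put $Z=vx^\top+xv^\top$. By (12),

$$\|\Pi^\perp Z\|_F\lesssim\|Z\|_{W_2}\lesssim K^{-5/2},\qquad\text{so}\qquad\|\Pi^\perp Z\|_{W_1}\lesssim K^{-3/2}.$$

On the other hand, $\|\Pi Z\|_{W_1}\approx\|\Pi Z\|_F\approx1$. Thus $|v|_1|x|_1\approx\|Z\|_{W_1}\approx1$. Taking $x=v$ gives $|v|_1\approx1$, and the first half of (13) follows. The second half follows by exchanging $(L,W)$ and $(L^\perp,W^{-1})$.

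Now let $u$ be a unit vector with $|u|_1=\sqrt K$. By duality and (13),

$$\min_{x\in\mathcal F_-}|u-x|_1=\max_{0\ne f\in\mathcal F_-^\perp}\frac{f^\top u}{(f^\top W_1^{-1}f)^{1/2}}\lesssim1.$$

Let $x$ be the minimizer. Then $\|x\|\approx|x|_1\approx\sqrt K$ and $|x|_2\lesssim1$. Redefine

$$Z=ux^\top+xu^\top=uu^\top+xx^\top-(u-x)(u-x)^\top,\qquad Y=\Pi^\perp Z.$$

We have $\|Z\|_F\lesssim\sqrt K$ and $\|Z\|_{W_1}\gtrsim K$. Applying (12) to the rank-one terms gives

$$\|Y\|_F\lesssim1+|x|_2^2+|u-x|_1^2\lesssim1.$$

Let $P$ be the orthogonal projector onto $\mathcal F^\perp$. Since $Px=0$, we have $PZP=0$, and so

$$\|PYP\|_F=\|P(\Pi Z)P\|_F\le\|\Pi Z\|_{W_2}/K\lesssim K^{-1/2}.$$

We know that $\|W_1^{1/2}P\|\le\sqrt K$, and (13) gives $\|W_1^{1/2}(I-P)\|\lesssim1$. Hence

$$\|Y\|_{W_1}\lesssim K\|PYP\|_F+\sqrt K\,\|Y\|_F\lesssim\sqrt K.$$

It follows that $K\lesssim\|Z\|_{W_1}\le\|\Pi Z\|_{W_1}+\|Y\|_{W_1}\lesssim\sqrt K$. This is a contradiction when $a$ is large.

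Therefore $\|W\|$ and $\|W^{-1}\|$ are at most $\kappa^{O(1)}$ throughout. The theorem follows from $X(\nu)=\sqrt\nu\,W$, $S(\nu)=\sqrt\nu\,W^{-1}$ and $\nu\ge1/(3\kappa^6)$. ∎

**Corollary 2.** Given $\kappa$, an explicit $\epsilon$-optimal triple can be found with high probability in quantum time $\widetilde O(n^3\kappa^{O(1)}+n^4)$, where the term $n^4$ is classical arithmetic. It can also be found in classical time $\widetilde O(n^4\kappa^{O(1)})$.

*Proof.* Return to the normalization of Section 3.1, and put $\nu=(1-1/(4\sqrt n))\epsilon$. By Theorem 4 and (10), the spectra of $X(\nu)$ and $S(\nu)$ lie in $[1/B,B]$, after $B$ is enlarged by a constant factor. It suffices to approximate their coordinates to within a sufficiently small $(n\kappa)^{-O(1)}$. The resulting matrices are then positive definite, satisfy the linear constraints exactly, and have gap at most $\epsilon n$.

We treat the dual. The primal is handled in the same way using $\mathcal Q$. With $O(\log n)$ steps of the power method, rescale $y$ so that $\|\mathcal A\|\in[1/2,1]$. Let $\phi$ equal $-\ln$ on $[1/B,B]$, and extend it by its second-order Taylor polynomials at the endpoints, a device also used in [26]. Then $B^{-2}\le\phi''\le B^2$. The function

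$$f_\nu(y)=-b^\top y/\nu+\operatorname{tr}\phi(C-\mathcal A^\top y)$$

is $B^2$-smooth and $\kappa^{-O(1)}$-strongly convex. Its gradient vanishes at $y(\nu)$.

A gradient step of length $B^{-2}$ contracts the distance to $y(\nu)$ by a factor $1-\alpha$, where $\alpha=\kappa^{-O(1)}$. The initial distance is at most $\sqrt n\,\kappa^{O(1)}$. Each step needs two matrix-vector products and an eigendecomposition to inverse polynomial accuracy, which costs $\widetilde O(n^3)$. This proves the classical bound.

For the quantum bound, proceed in rounds. At the start of a round, compute the slack $\bar S$ and the gradient at the current point $\bar y$ classically. Within the round, use

$$\nabla f_\nu(y)=\nabla f_\nu(\bar y)-\mathcal A\big[\phi'(\bar S-\mathcal A^\top(y-\bar y))-\phi'(\bar S)\big].$$

Since $\|\mathcal A\|_F\le n$, Lemma 1 multiplies a vector $v$ by $\mathcal A$ or $\mathcal A^\top$, with Euclidean error $\delta\|v\|$, in time $\widetilde O(n^3/\delta)$. The map $\phi'$ is $B^2$-Lipschitz in the Frobenius norm. So the distances $d_i$ from the iterates to $y(\nu)$ satisfy

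$$d_{i+1}\le(1-\alpha)d_i+O(\delta)(d_i+d_0).$$

If $\delta$ is a small multiple of $\alpha$, a round of $O(1/\alpha)$ steps halves the distance. Hence $O(\log(n\kappa))$ rounds suffice. ∎

The exponent of $\kappa$ produced by this argument is large, and we have not optimized it. Corollary 2 improves on the other bounds in Table 1 only when $\kappa$ is at most a small power of $n$.

## 7 Conclusion

Given an interior starting point and QRAM access to the data, the quantum complexity of finding the coordinates of an $\epsilon$-optimal solution of a dense SDO problem is $\widetilde\Theta(n^{3.5}\kappa_0/\epsilon)$ for $\kappa_0/\epsilon\le\sqrt n$. The conditioning of later Newton systems does not enter this bound. For constant $\kappa_0$ and $\epsilon$, it gives a provable polynomial advantage over every classical algorithm.

Beyond this range, the lower bound saturates at the input size. We do not know whether time $n^{4.5-\Omega(1)}$ is possible with polylogarithmic dependence on $1/\epsilon$ and no conditioning assumption. The best exponent in Theorem 4 is also open.
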